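# Coherent and Consistent Peri-Null Bayes Factors under a Hazy Sampling Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes factors for a peri-null hypothesis of fixed width are inconsistent, and shrinking the width with the sample size is considered incoherent. We show that this conflict disappears when the priors may also perturb the sampling distribution by an arbitrarily small amount. We consider i.i.d. continuous data from a model that has positive densities and is σ-compact in total variation. Every sequence of sample-size-dependent priors is then asymptotically reproduced by one fixed pair of proper priors, up to a lag in the index that may grow arbitrarily slowly. In particular, two mutually absolutely continuous priors without mass on the point null reproduce the point-null Bayes factor, almost surely at every parameter value. We also determine which measures of evidence are asymptotically posterior probabilities under a fixed prior with a consistent posterior. For two classes of measures, this holds if and only if the effect of one further observation vanishes. The classes are Bayes factors from sample-size-dependent priors with consistent posteriors and, under regularity conditions, arbitrary functions of a vector of sample averages. The second class contains the two-sided $p$-value of the $t$-test.

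**Keywords:** Coherence · Consistency · Jeffreys–Lindley paradox · Sample-size-dependent priors

> *in some decimal place*
> Tukey, 1991

## 1 Introduction

Two priors $\pi_0$ and $\pi_1$ on the parameter of a model $\{P_\theta:\theta\in\Theta\}$ are compared on data $y^n=(y_1,\dots,y_n)$ through the Bayes factor

$$
\mathrm{BF}_{10}(y^n)=\frac{\int f_\vartheta(y^n)\,\pi_1(d\vartheta)}{\int f_\vartheta(y^n)\,\pi_0(d\vartheta)},\qquad f_\vartheta(y^n)=\prod_{i=1}^n f_\vartheta(y_i).
$$

In the tests of Jeffreys (1961), $\pi_0$ sets an effect size $\delta$ exactly to zero. Those who doubt that any effect is exactly zero (e.g., Tukey, 1991) may prefer a peri-null hypothesis, which gives $\delta$ a narrow continuous prior. Ly and Wagenmakers (2022) proved that in regular models the resulting Bayes factor converges to a ratio of prior densities. The evidence thus stays bounded however many data are collected.

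They discuss three remedies. One can test an interval against its complement, or put a point mass back into the peri-null (Morey and Rouder, 2011). One can also give the peri-null a width of order $n^{-1/2}$ (cf. Berger and Delampady, 1987; Rousseau, 2007). They call this last remedy incoherent: because the prior depends on $n$, an analysis in batches disagrees with an analysis of all the data. It appears that a test cannot be coherent, consistent, and free of point masses at once.

This conclusion treats the sampling model as exact. However, someone who doubts that $\delta$ is zero to the last decimal place has equal reason to doubt that the data are exactly normal. We therefore let the priors charge distributions that are slightly outside the model. We then ask what a Bayes factor with *fixed* priors can do when the data come from the original model.

Earlier work has addressed related questions.

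- Within a given model, Petrone et al. (2014) showed that empirical Bayes posteriors may or may not merge with Bayesian posteriors.
- Two-sided $p$-values conflict with posterior probabilities (Lindley, 1957; Berger and Sellke, 1987), whereas one-sided $p$-values need not (Casella and Berger, 1987).
- Perturbed models have been used for robustness (Miller and Dunson, 2019; Wu et al., 2024).
- Priors on large spaces can behave erratically (Freedman, 1965), and small changes to them can alter conclusions drawn from a given sample (Owhadi et al., 2015).
- If the sampling process is unrestricted, very general sequences of beliefs can be rationalized (Shmaya and Yariv, 2016).

Here a single prior must produce prescribed behavior at all large sample sizes and all parameter values. It must also treat the data as i.i.d. and learn their distribution.

Below we assume continuous data, positive densities, and a σ-compact model. We show, first, that fixed priors can follow any sequence of priors with an arbitrarily slowly growing lag (Theorem 1). This gives a coherent peri-null Bayes factor whose ratio to the point-null Bayes factor tends to one (Corollary 1). Second, a sequence of priors with consistent posteriors gives an asymptotically coherent test exactly when one further observation has a vanishing effect on the posterior model probability (Theorem 2). Third, under regularity conditions, the same criterion applies to all functions of a vector of sample averages, Bayesian or not (Theorem 3). We end with the $t$-test, where a single extra parameter already yields an explicit coherent version of the shrinking peri-null.

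## 2 Coherence and Stability

Write $\|P-Q\|=\sup_B|P(B)-Q(B)|$. We identify $\theta$ with $P_\theta$, and give $\Theta$ this metric and its Borel sets. The data are i.i.d. from $P_\theta$, and $\vartheta$ denotes a parameter drawn from a prior or posterior. The following condition is assumed throughout.

**Condition A.** The $P_\theta$ have strictly positive, jointly measurable densities $f_\theta$ with respect to an atomless probability measure $\mu$ on the sample space $\mathcal Y$. Moreover, $\Theta$ is the union of compact sets $\Theta_1\subset\Theta_2\subset\cdots$.

No smoothness or finite dimension is required. We say that $X_n\to0$ *locally uniformly* if $\sup_{\theta\in\Theta_r}P_\theta(|X_n|>\epsilon)\to0$ for all $r$ and all $\epsilon>0$. Here $X_n$ may depend on $\theta$. Covering $\Theta_r$ by finitely many small balls shows that, for fixed $n$ and $r$,

$$
\sup_{\theta\in\Theta_r}P_\theta^n(E)\to0\quad\text{as }\mu^n(E)\to0. \tag{1}
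$$

A martingale argument (cf. Doob, 1949) shows why we must leave the model. For proper priors on $\Theta$, $\mathrm{BF}_{10}(Y^n)$ is a nonnegative martingale under the null marginal distribution. It therefore has a finite limit $P_\theta$-almost surely, for $\pi_0$-almost every $\theta$. If the Bayes factor is to diverge at every $\delta\ne0$, then $\pi_0$ must be a point null.

**Definition.** A sequence of statistics $q_n=q_n(Y^n)\in[0,1]$ is *stable* if $q_{n+1}-q_n\to0$ locally uniformly.

It is *asymptotically coherent* if there are fixed proper priors $\Pi_0,\Pi_1$ on some dominated family of distributions $P$ for one observation, with the following property. Under i.i.d. sampling and equal prior model probabilities, Bayes' formula defines a posterior $P_\theta$-almost surely for every $\theta$, and locally uniformly

$$
\Pi(\mathcal H_1\mid Y^n)-q_n\to0,\qquad \int\|P-P_\theta\|\,\Pi(dP\mid Y^n)\to0. \tag{2}
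$$

The family may live on $\mathcal Y$ or on $\mathcal Y$ with one extra symbol $*$. ◇

The second requirement in (2) is posterior consistency. It restricts how quickly a Bayesian can change opinion.

**Lemma 1 (Coherence implies stability).** *Let $\rho_k$ and $\rho_n$, $k\le n$, be the posteriors of the hypothesis and of $P$ after $k$ and $n$ observations, under one prior. Suppose that both are defined $P_\theta$-almost surely. Then*

$$
E_\theta\|\rho_n-\rho_k\|\le2(n-k)\,E_\theta\int\|P-P_\theta\|\,d\rho_k .
$$

*In particular, every asymptotically coherent sequence is stable.* ◇

*Proof.* Condition on $Y^k$, and put $L=n-k$ and $\Delta=\int\|P-P_\theta\|\,d\rho_k$. Let $M$ be the predictive law of the next $L$ observations. The Bayesian joint law of these observations and the parameter is $M\otimes\rho_n$. Since $\|P^L-P_\theta^L\|\le L\|P-P_\theta\|$, this joint law is within $L\Delta$ of $P_\theta^L\otimes\rho_k$. In particular $\|M-P_\theta^L\|\le L\Delta$. Hence $\|P_\theta^L\otimes\rho_n-P_\theta^L\otimes\rho_k\|\le2L\Delta$, and the left side is the conditional expectation of $\|\rho_n-\rho_k\|$. For the last assertion take $L=1$ and use (2). □

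The converse results use the fact that the far decimal places of a continuous observation behave like independent coin flips.

**Lemma 2 (Far decimal places).** *Let $C\subset\Theta$ be compact, $\tau>0$, and $g=(g_1,\dots,g_M):\mathcal Y\to[0,1]^M$ a simple function. There are sets $A_1,\dots,A_M$ with $\mu(A_i)=\int g_i\,d\mu$ and the following property. For $Y\sim P_\theta$ with $\theta\in C$, the law of $(g(Y),1_{A_1}(Y),\dots,1_{A_M}(Y))$ is within $\tau$ of the law of $(g(Y),\xi_1,\dots,\xi_M)$, where the $\xi_i$ are independent Bernoulli$(g_i(Y))$ variables given $Y$.* ◇

*Proof.* For a finite partition of $\mathcal Y$, put $\bar P_\theta=\sum_QP_\theta(Q)\,\mu(\cdot\mid Q)$, summing over its non-null cells. Approximate the densities in a finite net of $C$ by simple functions. Since averaging over cells is an $L^1$ contraction, this gives a partition with $g$ constant on each cell and $\|P_\theta-\bar P_\theta\|\le\tau$ on $C$. As $\mu$ is atomless, each cell can be divided into $2^M$ pieces with the required Bernoulli product probabilities. The resulting sets have exactly the stated law under $\bar P_\theta$. □

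## 3 Fixed Priors Can Follow Any Sequence of Priors

Let $\nu_{0,k}$ and $\nu_{1,k}$ be the priors on $\Theta$ that an analyst would use at intended sample size $k$. In this section priors on $\Theta$ may be improper. We require them to be nonzero and finite on each $\Theta_r$. We also require their marginal likelihoods to be finite almost everywhere for all $n\ge n_0$, with a common $n_0$. Put

$$
m_{j,k}(y^n)=\int f_\vartheta(y^n)\,\nu_{j,k}(d\vartheta),\qquad B_k(y^n)=\frac{m_{1,k}(y^n)}{m_{0,k}(y^n)} .
$$

The analyst reports $B_n(Y^n)$. No relation between the priors for different $k$ is assumed.

**Theorem 1 (Following a sequence of priors).** *Assume Condition A. Let $\eta\in(0,1)$ and $a_n\to\infty$. There are sets $A_1,A_2,\ldots\subset\mathcal Y$, statistics $K_n$, and proper priors $\Pi_0,\Pi_1$ on pairs $(\vartheta,i)$ with the following properties. The pair $(\vartheta,i)$ stands for the distribution $P_\vartheta(\cdot\mid A_i)$, and $\mathrm{BF}^\Pi_{10}$ denotes the resulting Bayes factor.*

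*(a) Under both priors, $0<\|P_\vartheta(\cdot\mid A_i)-P_\vartheta\|\le\eta$ almost surely, and every $i$ has positive probability. Given $i$, the law of $\vartheta$ under $\Pi_j$ is the normalized restriction of $\nu_{j,k(i)}$ to a compact set. Neither this set nor the index $k(i)$ depends on $j$.*

*(b) With probability tending to one uniformly on each $\Theta_r$,*

$$
n-a_n\le K_n\le n,\qquad \left|\frac{\mathrm{BF}^\Pi_{10}(Y^n)}{B_{K_n}(Y^n)}-1\right|\le\frac Cn,\qquad \big\|\Pi_j(\vartheta\in\cdot\mid Y^n)-\nu_{j,K_n}(\cdot\mid Y^n)\big\|\le\frac Cn \tag{3}
$$

*for $j=0,1$ and an absolute constant $C$. The posterior mean of $\|P_\vartheta(\cdot\mid A_i)-P_\vartheta\|$ tends to zero locally uniformly.*

*(c) If $a_n\ge(\log n)^3$, then (3) holds for all large $n$, $P_\theta$-almost surely, for every $\theta$.* ◇

The idea is to attach to each $k$ a list of large sets, so long that one of them contains the first $k$ observations. Soon after time $k$, every set on the list has missed an observation. Rapidly decreasing weights then pass control to a later list. Estimating a count in this way resembles probabilistic counting (Flajolet and Martin, 1985), and following the first unrefuted hypothesis is Gold's (1967) identification by enumeration. Densities with many small gaps also appear in the counterexample of Barron et al. (1999).

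*Proof.* Replacing $a_n$ by $\min(\sqrt n,\inf_{m\ge n}a_m)$, we may assume that $a_n$ is nondecreasing and at most $\sqrt n$. This preserves the condition in (c) for large $n$. Put $\varepsilon_k=a_k^{-1/2}$. We use only $k\ge k_0$, where $k_0\ge\max(n_0,4)$ is so large that $\varepsilon_k+2^{-k}\le\eta/2$ and $8k^2\le2^k$ for these $k$.

**Step (i): the lists.** By monotone convergence and (1), there is a compact set $C_k\supset\Theta_k$, of positive $\nu_{j,k}$-measure, such that

$$
P_\theta\big(\nu_{j,k}(C_k\mid Y^n)<1-1/k\big)\le2^{-k} \tag{4}
$$

for $j=0,1$, $k\le n\le2k$, and $\theta\in\Theta_k$. Apply Lemma 2 to $C_k$ with

$$
\tau=2^{-k},\qquad M=M_k=\lceil a_ke^{k\varepsilon_k}\rceil,\qquad g_i\equiv e^{-\varepsilon_k}.
$$

Call the resulting sets list $k$. Each set $A$ on this list has $\mu(A)<1$. For $\vartheta\in C_k$ it satisfies

$$
0<1-P_\vartheta(A)\le\varepsilon_k+2^{-k},\qquad|\log P_\vartheta(A)+\varepsilon_k|\le4\cdot2^{-k}\le\frac1{2k^2}. \tag{5}
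$$

Concatenate the lists in increasing order of $k$ to obtain $A_1,A_2,\dots$, and let $k(i)$ be the list to which position $i$ belongs. Say that $A_i$ *survives* at time $n$ if it contains $Y_1,\dots,Y_n$. Let $I_n$ be the first surviving position and $K_n=k(I_n)$.

**Step (ii): the first survivor.** Let $\theta\in\Theta_r$ and $n\ge\max(r,k_0)$. The probability that list $n$ has no survivor at time $n$ is at most

$$
(1-e^{-n\varepsilon_n})^{M_n}+n2^{-n}\le e^{-a_n}+n2^{-n}.
$$

A survivor at one time is a survivor at all earlier times, so this also shows that every $I_n$ is finite almost surely.

For $\max(r,k_0)\le k<n$, (5) bounds the probability that list $k$ has a survivor at time $n$ by

$$
M_k\,e^{-n(\varepsilon_k-1/(2k^2))}\le4a_k\,e^{-(n-k)\varepsilon_k/2}\le4a_n\,e^{-(n-k)\varepsilon_n/2}.
$$

The sum of these bounds over $k<n-a_n$ is at most $16a_n^{3/2}e^{-\sqrt{a_n}/2}$. The lists with $k<r$ contain finitely many sets. Each has $\sup_{\theta\in\Theta_r}P_\theta(A)<1$, by positivity and compactness, so its survival probability decreases geometrically.

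Thus $n-a_n\le K_n\le n$ with probability tending to one uniformly on $\Theta_r$. Under the condition in (c), the failure probabilities are summable.

**Step (iii): the weights.** Let $\lambda_{j,i}$ be the restriction of $\nu_{j,k(i)}$ to $C_{k(i)}$, and put

$$
h_{j,i}(y^n)=1\{y^n\in A_i^n\}\int\frac{f_\vartheta(y^n)}{P_\vartheta(A_i)^n}\,\lambda_{j,i}(d\vartheta).
$$

This function is positive on $A_i^n$, and its $\mu^n$-integral is $\lambda_{j,i}(\Theta)<\infty$. We choose weights $w_i>0$ such that, with $k=k(i)$,

$$
P_\theta\Big(Y^n\in A_i^n,\ \sum_{l>i}w_lh_{j,l}(Y^n)>\tfrac1k\,w_ih_{j,i}(Y^n)\Big)\le\frac{2^{-k}}{M_k} \tag{6}
$$

for $j=0,1$, $k\le n\le2k$, and $\theta\in\Theta_k$.

To see that this is possible, suppose that $w_i$ is fixed and that $\sum_{l>i}w_l\lambda_{j,l}(\Theta)\le\omega$. By Markov's inequality, the event in (6) has $\mu^n$-measure at most

$$
\sqrt\omega+\mu^n\big(0<w_ih_{j,i}<k\sqrt\omega\,\big).
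$$

This bound does not involve the later weights and tends to zero with $\omega$. By (1), some $\omega=\omega_i>0$ guarantees (6). It now suffices to choose recursively

$$
w_i\max_j\lambda_{j,i}(\Theta)\le2^{-i}\min(1,\omega_1,\dots,\omega_{i-1}).
$$

Give position $i$ the measure $w_i\lambda_{j,i}$. Then increase the multiple of $\lambda_{j,1}$ until the total mass is one. This defines $\Pi_j$. Part (a) follows from (5), because $\|P_\vartheta(\cdot\mid A)-P_\vartheta\|=1-P_\vartheta(A)$.

**Step (iv): the posterior.** For large $n$, discard the failure event of Step (ii). Also discard the events in (4) and (6) for all lists $k\in[n/2,n]$. The latter have total probability $O(2^{-n/2})$, uniformly on $\Theta_r$.

On the remaining event, put $i=I_n>1$ and $k=K_n$. Earlier positions have likelihood zero. By (6), later positions contribute at most $1/k$ times as much as position $i$. By (5), $P_\vartheta(A_i)^{-n}$ equals $e^{n\varepsilon_k}$ up to a factor in $[e^{-1/k},e^{1/k}]$ for all $\vartheta\in C_k$. Together with (4), this shows that the marginal likelihood under $\Pi_j$ is

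$$
w_i\,e^{n\varepsilon_k}\,m_{j,k}(Y^n)\,\big(1+O(1/n)\big).
$$

The first two factors do not depend on $j$ and cancel from the Bayes factor. The same three estimates show that the posterior of $\vartheta$ is within $O(1/n)$ of $\nu_{j,k}(\cdot\mid Y^n)$. The posterior mean of $1-P_\vartheta(A_i)$ is at most $\varepsilon_k+2^{-k}+1/k$. This proves (b), and the Borel–Cantelli lemma gives (c). □

The first consequence concerns the point-null Bayes factor itself.

**Corollary 1 (Point-null evidence without a point null).** *Assume Condition A and let $\eta\in(0,1)$. Let $\pi_0,\pi_1$ be priors as above, with $\pi_0$ carried by the support of $\pi_1$. There are fixed, proper, mutually absolutely continuous priors $\Pi_0,\Pi_1$, of the form in Theorem 1(a), that give probability zero to every $\pi_1$-null set of parameters and satisfy*

$$
\frac{\mathrm{BF}_{10}^\Pi(Y^n)}{\mathrm{BF}_{10}(Y^n)}\to1\qquad P_\theta\text{-almost surely, for every }\theta\in\Theta .\quad\diamond
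$$

*Proof.* Let $\tilde\pi$ be a probability measure equivalent to $\pi_1$, and let $U(\vartheta,\zeta)$ be the open ball of radius $\zeta$ around $\vartheta$. The finite measure

$$
\nu=\int_{\Theta_r}\tilde\pi\big(\cdot\mid U(\vartheta,\zeta)\big)\,\pi_0(d\vartheta)+\zeta\tilde\pi
$$

is equivalent to $\pi_1$. As $\zeta\to0$, its marginal likelihood converges in $L^1(\mu^n)$ to that of $\pi_0$ restricted to $\Theta_r$. As $r\to\infty$, the latter increases to the marginal likelihood $m_0$ of $\pi_0$, which is positive and finite almost everywhere.

By (1), we can therefore choose $\nu_{0,k}$ of this form such that

$$
P_\theta\big(|m_{0,k}(Y^n)/m_0(Y^n)-1|>1/k\big)\le2^{-k}
$$

for $n_0\le k\le n\le2k$ and $\theta\in\Theta_k$. Put $\nu_{1,k}=\pi_1$, and apply Theorem 1(a), (c) with $a_n=(\log n)^3$ and the Borel–Cantelli lemma. □

The Bayes factor $\mathrm{BF}^\Pi_{10}$ is thus consistent wherever the point-null Bayes factor is. It accumulates evidence at the same rate and with the same constant, under the null and under the alternative. Nevertheless, its two hypotheses overlap completely.

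We next determine when the lag in Theorem 1 can be ignored. Let $\rho_k(\cdot\mid Y^n)$ be the joint posterior of $(j,\vartheta)$ obtained from $\nu_{0,k}$ and $\nu_{1,k}$ with equal weights.

**Theorem 2 (Coherence of sample-size-dependent priors).** *Assume Condition A, and suppose that*

$$
\Delta_n:=\int\|P_\vartheta-P_\theta\|\,d\rho_n(\cdot\mid Y^n)\to0\quad\text{locally uniformly.}
$$

*Then $q_n=B_n(Y^n)/(1+B_n(Y^n))$ is asymptotically coherent if and only if it is stable.*

*Whether or not it is stable, the priors of Theorem 1 can be chosen such that their posterior is consistent and*

$$
\big\|\Pi\big((j,\vartheta)\in\cdot\mid Y^n\big)-\rho_{K_n}(\cdot\mid Y^{K_n})\big\|\to0\quad\text{locally uniformly.}\quad\diamond \tag{7}
$$

*Proof.* Stability is necessary by Lemma 1. For the remaining claims put

$$
\beta_r(n)=\sup_{\theta\in\Theta_r}\ \sup_{k\ge n/2}E_\theta\Delta_k .
$$

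In the stable case, replace $\Delta_k$ in this definition by $\Delta_k+|q_{k+1}-q_k|$. For each $r$ we have $\beta_r(n)\to0$. By diagonalization there is a sequence $a_n\to\infty$ with $a_n\le n/2$ and $a_n^2\beta_r(n)\to0$ for every $r$. Use it in Theorem 1.

Take maxima over $n-a_n\le k\le n$ and bound them by sums. Lemma 1 gives, on $\Theta_r$,

$$
E_\theta\max_k\|\rho_k(\cdot\mid Y^n)-\rho_k(\cdot\mid Y^k)\|\le2a_n(a_n+1)\beta_r(n)\to0 .
$$

With (3), this proves (7). Likewise, $E_\theta\max_k\Delta_k\le(a_n+1)\beta_r(n)\to0$. Combined with (7) and the last assertion of Theorem 1(b), this gives posterior consistency. In the stable case we also have $E_\theta\max_k|q_k-q_n|\le a_n\beta_r(n)\to0$, so (7) yields (2). □

The condition $a_n\to\infty$ in Theorem 1 cannot be dropped. For example, let $\nu_{0,k}$ be a fixed prior with a consistent posterior, and let $\nu_{1,k}$ alternate between $3\nu_{0,k}$ and $\nu_{0,k}/3$ in blocks of length $a+1$. A lag bounded by $a$ would make the posterior model probability change by about $1/2$ within $a+1$ observations, contrary to Lemma 1.

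## 4 Stable Functions of Sample Averages Are Coherent

Many measures of evidence do not come from priors at all. In an exponential family they are typically functions of the sufficient statistic. We therefore consider

$$
q_n=\varphi_n(S_n),\qquad S_n=\sum_{i=1}^nT(Y_i),
$$

where $T:\mathcal Y\to\mathbb R^d$ is measurable and the $\varphi_n:\mathbb R^d\to[0,1]$ are arbitrary Borel functions.

We now use a perturbation in which an observation $y$ is recorded with probability $w(y)$ and is otherwise replaced by a fault code $*$:

$$
P_{\vartheta,w}(dy)=w(y)\,P_\vartheta(dy)\ \text{ on }\mathcal Y,\qquad P_{\vartheta,w}(\{*\})=1-E_\vartheta w .
$$

Data from the original model contain no faults, so their likelihood is $f_\vartheta(Y^n)\prod_iw(Y_i)$.

Call a proper prior $\pi$ on $\Theta$ *regular* if it has two properties. First, $\int\|P_\vartheta-P_\theta\|\,\pi(d\vartheta\mid Y^n)\to0$ locally uniformly. Second, with KL denoting the Kullback–Leibler divergence,

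$$
\inf_{\theta\in\Theta_r}\pi\{\vartheta:\mathrm{KL}(P_\theta,P_\vartheta)<\zeta\}>0\quad\text{for all }r\text{ and }\zeta>0 .
$$

**Theorem 3 (Coherence of functions of sample averages).** *Assume Condition A and let $\pi$ be a regular prior. Suppose that $E_\theta|T|$ is bounded on each $\Theta_r$, and that $S_{J_0}$ has a Lebesgue density for some $J_0$. Then $q_n=\varphi_n(S_n)$ is asymptotically coherent if and only if it is stable.*

*In the stable case, let $\eta\in(0,1)$, and let $\pi_0,\pi_1$ be any proper priors with $\pi_j\ge c\pi$ for some $c>0$. Then (2) holds for priors $\Pi_0,\Pi_1$ on pairs $(\vartheta,w)$ such that:*

*(a) the marginal prior of $\vartheta$ under $\Pi_j$ is $\pi_j$;*

*(b) $\|P_{\vartheta,w}-P_\vartheta\|\le\eta$ with $\Pi_j$-probability at least $1-\eta$;*

*(c) every $P_\theta$ lies in the Kullback–Leibler support of both priors;*

*(d) the two priors are mutually absolutely continuous if $\pi_0$ and $\pi_1$ are.* ◇

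The proof uses two lemmas, which are proved in the Appendix. The first says that a posterior on recording functions can track a sum of $n$ terms with an error that grows as slowly as we please.

**Lemma 3 (Tracking sums).** *Let $G:\mathcal Y\to[0,\infty)^D$ have $E_\theta|G|_1$ bounded on each $\Theta_r$. Put $V_n=\sum_{i\le n}G(Y_i)$, and let $R_n\to\infty$. There is a countable set of indices $\alpha$, with positive probabilities $\Lambda(\alpha)$, functions $w_\alpha:\mathcal Y\to[0,1]$, and vectors $t_\alpha\in\mathbb R^D$, with the following properties. The $w_\alpha$ include constants arbitrarily close to one. Moreover, with*

$$
Z_n=\sum_\alpha\Lambda(\alpha)\prod_{i\le n}w_\alpha(Y_i),\qquad\Lambda_n(\alpha)=Z_n^{-1}\Lambda(\alpha)\prod_{i\le n}w_\alpha(Y_i),
$$

*the following three quantities tend to zero locally uniformly:*

$$
\Lambda_n\big(|t_\alpha-V_n|_\infty>R_n\big),\qquad\sum_\alpha\Lambda_n(\alpha)(1-E_\theta w_\alpha),\qquad n^{-1}\log Z_n.\quad\diamond \tag{8}
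$$

The second lemma says that a stable statistic is insensitive to bounded errors in $n$ and $S_n$.

**Lemma 4 (Bounded shifts).** *If $S_{J_0}$ has a density and $q_n=\varphi_n(S_n)$ is stable, then for each fixed $R$,*

$$
\mathcal E_n(R):=\sum_{h\in\mathbb Z,\,|h|\le R}\ \int_{[-R,R]^d}|\varphi_{n+h}(S_n+u)-q_n|\,du\to0\quad\text{locally uniformly.}\quad\diamond
$$

*Proof of Theorem 3.* Stability is necessary by Lemma 1. Suppose that $q_n$ is stable. By Lemma 4 and diagonalization, there is a sequence $R_n\to\infty$ with $R_n=o(n)$ and $\mathcal E_n(2R_n+1)\to0$ locally uniformly.

Apply Lemma 3 to $G=(1,T^+,T^-)$, where the positive and negative parts are taken coordinatewise. Write $t_\alpha=(t^0_\alpha,t_\alpha^+,t_\alpha^-)$ accordingly, and define

$$
k_\alpha=\max(1,\lceil t_\alpha^0\rceil),\qquad x_\alpha=\int_{[0,1]^d}\varphi_{k_\alpha}(t_\alpha^+-t_\alpha^-+u)\,du,\qquad\psi_\alpha=\frac{1+k_\alpha x_\alpha}{2+k_\alpha}\in(0,1).
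$$

If $|t_\alpha-V_n|_\infty\le R_n$, then $|k_\alpha-n|\le R_n+1$ and $|\psi_\alpha-q_n|\le\mathcal E_n(2R_n+1)+1/k_\alpha$. Hence, by (8),

$$
\sum_\alpha\Lambda_n(\alpha)\psi_\alpha-q_n\to0\quad\text{locally uniformly.} \tag{9}
$$

Let $\Lambda^1$ give $w_\alpha$ the mass $\psi_\alpha\Lambda(\alpha)$, and let $\Lambda^0$ give it the mass $(1-\psi_\alpha)\Lambda(\alpha)$. Write $z_j$ for the total mass of $\Lambda^j$. Let $\Gamma$ be the unit mass at the constant function $w\equiv1-\eta$. With $c'=\min(c,\eta)/2$, set

$$
\Pi_j=c'\,\pi\otimes\Lambda^j+(\pi_j-c'z_j\pi)\otimes\Gamma . \tag{10}
$$

Properties (a) and (b) hold by construction. Property (d) holds because $0<\psi_\alpha<1$ and $\pi_j/2\le\pi_j-c'z_j\pi\le\pi_j$. For constant $w$ we have $\mathrm{KL}(P_\theta,P_{\vartheta,w})=\mathrm{KL}(P_\theta,P_\vartheta)-\log w$, which gives (c).

We claim that the second term of (10) is asymptotically negligible. Let $m_\pi$ be the marginal likelihood of $\pi$, and let $U=\{\vartheta:\mathrm{KL}(P_\theta,P_\vartheta)<\zeta\}$. The negative part of $\log(f_\theta(Y^n)/f_\vartheta(Y^n))$ has mean at most one. Jensen's inequality therefore gives

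$$
E_\theta\log^+\frac{f_\theta(Y^n)}{m_\pi(Y^n)}\le-\log\pi(U)+n\zeta+1 . \tag{11}
$$

Since $\zeta$ is arbitrary, the left side is $o(n)$ uniformly on each $\Theta_r$. Summed over $j$, the first terms of (10) have marginal likelihood $c'm_\pi(Y^n)Z_n$. By (8) and (11), this is at least $e^{-o_P(n)}f_\theta(Y^n)$, locally uniformly. The second terms contribute $(1-\eta)^nO_P(1)f_\theta(Y^n)$, by Markov's inequality. This proves the claim.

Under the first terms alone, the posterior of $(\vartheta,\alpha)$ is $\pi(\cdot\mid Y^n)\otimes\Lambda_n$, and the posterior probability of $\mathcal H_1$ is the sum in (9). This gives the first part of (2). The second part follows from (8), the regularity of $\pi$, and

$$
\|P_{\vartheta,w}-P_\theta\|\le\|P_{\vartheta,w}-P_{\theta,w}\|+\|P_{\theta,w}-P_\theta\|\le\|P_\vartheta-P_\theta\|+1-E_\theta w.\quad\square
$$

## 5 Example

Consider the $t$-test, with $Y_i\sim\mathcal N(\delta\sigma,\sigma^2)$. Condition A holds with compact rectangles $\Theta_r$. Jeffreys's test compares $\delta=0$ with $\delta\sim\mathrm{Cauchy}(0,\kappa_1)$, using the prior $d\sigma/\sigma$ under both hypotheses. Corollary 1 applies to this test with $n_0=2$.

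### 5.1 The $p$-value as a posterior probability

Every proper prior with a positive continuous density on $(\delta,\sigma)$ is regular. The mass condition follows from continuity of the Kullback–Leibler divergence. For consistency, note that two distinct normal densities cross at most twice, so their total variation distance is at most twice their Kolmogorov distance. The Dvoretzky–Kiefer–Wolfowitz inequality thus gives tests of $P_\theta$ against $\{\|P_\vartheta-P_\theta\|>\epsilon\}$ with both errors at most $2e^{-n\epsilon^2/8}$. With (11), the argument of Schwartz (1965) gives locally uniform consistency.

Take $T(y)=(y,y^2)$, for which $S_2$ has a density. The $t$-statistic is $t_n=\sqrt n\,\hat\delta_n$. Uniformly on compact sets, $\hat\delta_n=O_P(1)$ and $\hat\delta_{n+1}-\hat\delta_n=O_P(1/n)$. Hence $t_{n+1}-t_n\to0$ locally uniformly. The Student distribution functions converge uniformly to the normal one, so the two-sided $p$-value $p_n$ is stable.

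Now let $\pi_0$ be the peri-null $\delta\sim\mathcal N(0,\kappa_0^2)$ of Ly and Wagenmakers (2022), and let $\pi_1$ be the Cauchy alternative. Give $\sigma$ a common proper prior with a positive continuous density. Theorem 3, with $\pi\propto\min(\pi_0,\pi_1)$ and $q_n=1-p_n$, provides fixed priors that have exactly these marginals for $(\delta,\sigma)$ and satisfy

$$
\Pi(\mathcal H_0\mid Y^n)-p_n\to0\quad\text{locally uniformly.}
$$

The convergence covers the null and local alternatives. This coherent test therefore does not display the Jeffreys–Lindley paradox.

### 5.2 An explicit shrinking peri-null

For the shrinking peri-null a much simpler prior suffices. Suppose that each observation is replaced by a fault code with probability $1-e^{-\lambda}$, independently of its value. Under both hypotheses, give $\lambda$ the density $\beta\lambda^{-2}e^{-\beta/\lambda}$ and $\sigma$ the prior $d\sigma/\sigma$. For constants $\beta,c>0$, compare

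$$
\mathcal H_{\widetilde0}:\ \delta\mid\lambda\sim\mathcal N(0,c^2\lambda^2/\beta)\qquad\text{with}\qquad\mathcal H_1:\ \delta\mid\lambda\sim\mathrm{Cauchy}(0,\kappa_1).
$$

This peri-null expresses the belief that an experiment with few visible faults also has little hidden bias. Both priors are fixed and have smooth positive densities.

**Proposition 1.** *For normal data without faults, $\mathrm{BF}_{1\widetilde0}(Y^n)$ tends almost surely to zero if $\delta=0$ and to infinity if $\delta\ne0$. Along any sequence of samples with bounded $t$-statistics, its ratio to the Bayes factor for the shrinking peri-null $\mathcal N(0,c^2/n)$ tends to one.* ◇

*Proof.* Put $r_n^2=(\sum Y_i)^2/(n\sum Y_i^2)$. The Bayes factor of $\delta\sim\mathcal N(0,g/n)$ against $\delta=0$ has the standard form

$$
b_n(g)=(1+g)^{-1/2}\Big(1-\frac g{1+g}\,r_n^2\Big)^{-n/2}.
$$

Jeffreys's Bayes factor is $\mathrm{BF}_{10}=E\,b_n(n\kappa^2)$, where $\kappa=\kappa_1/|Z|$ and $Z$ is standard normal. The absence of faults multiplies the likelihood by $e^{-n\lambda}$. Substituting $\lambda=x\sqrt{\beta/n}$ gives

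$$
\mathrm{BF}_{1\widetilde0}=\frac{\mathrm{BF}_{10}}{E\,b_n(c^2X_n^2)},
$$

where $X_n$ has density proportional to $x^{-2}e^{-\sqrt{\beta n}(x+1/x)}$ on $(0,\infty)$. Both expectations hold the data fixed. We have $X_n\to1$ in probability. Comparing $(2,\infty)$ with $[1,3/2]$ gives $P(X_n>2)\le\frac32e^{-\sqrt{\beta n}/3}$.

If $t_n$ is bounded, so is $nr_n^2$. The functions $x\mapsto b_n(c^2x^2)$ are then uniformly bounded for large $n$. They are also equicontinuous and bounded away from zero at $x=1$. Hence $E\,b_n(c^2X_n^2)/b_n(c^2)\to1$, which is the last assertion.

If $\delta=0$, then $nr_n^2=O(\log\log n)$ almost surely, so

$$
\mathrm{BF}_{10}\le E(\kappa^{-1})\,n^{-1/2}(1-r_n^2)^{-n/2}\to0 .
$$

Meanwhile $E\,b_n(c^2X_n^2)\ge E(1+c^2X_n^2)^{-1/2}\to(1+c^2)^{-1/2}$.

If $\delta\neq0$, then $r_n^2\to\delta^2/(1+\delta^2)\in(0,1)$ almost surely. Restricting to $1\le\kappa\le2$ shows that $\mathrm{BF}_{10}$ is eventually at least a positive constant times $n^{-1/2}(1-r_n^2)^{-n/2}$. Put $\gamma=4c^2/(1+4c^2)<1$ and split the other expectation at $X_n=2$. This gives

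$$
\frac1{\mathrm{BF}_{1\widetilde0}}=O(\sqrt n)\left[\Big(\frac{1-r_n^2}{1-\gamma r_n^2}\Big)^{n/2}+e^{-\sqrt{\beta n}/3}\right]\to0.\quad\square
$$

This does not contradict the limit theorem of Ly and Wagenmakers (2022), which concerns interior points of a regular model. Fault-free data come from the boundary $\lambda=0$. As $\lambda$ approaches that boundary, the ratio of the alternative to the peri-null prior density tends to zero for $\delta=0$ and to infinity otherwise.

## 6 Concluding Comments

For continuous data satisfying Condition A, a consistent and coherent Bayes factor requires no prior mass on the point null. It suffices to doubt the sampling model along with the null value, and the doubt may be arbitrarily small. Within the classes of Theorems 2 and 3, the only asymptotic constraint imposed by a fixed prior with a consistent posterior is that a single observation eventually matters little.

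These results have limits. They describe behavior under the original model, and they perturb the sampling distribution under both hypotheses. For binary data there is no room for a perturbation on the same sample space, and the argument of Section 2 shows that Corollary 1 fails. We have also not characterized asymptotic coherence for arbitrary statistics outside the two classes.

The priors in Theorems 1 and 3 establish what is possible and are not proposed for routine use. Those in Theorem 1 do not have $P_\theta$ in their Kullback–Leibler support. For Corollary 1 this is unavoidable wherever the point-null evidence grows exponentially, because two equivalent priors with such support give $\log\mathrm{BF}=o(n)$. The prior of Section 5.2 is simple enough to use in practice.

It follows that the large-sample choice between a point null, a shrinking peri-null, and even a $p$-value cannot be settled by coherence alone. It also depends on which departures from the model one considers plausible.

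## Appendix A: Tracking Sums

*Proof of Lemma 3.* The proof consists of (i) an estimate for a single list of sets, (ii) a construction with a sequence of levels, and (iii) a comparison of these levels.

**Step (i).** Let $x\ge2$, and let $\xi_1,\dots,\xi_M$ be independent Bernoulli$(p)$ variables with $M\ge x/p$. Consider three events:

- some $\xi_i$ with $i\le1/(xp)$ equals one;
- no $\xi_i$ with $i\le x/p$ equals one;
- $\sum_{i>x^4/p}i^{-2}\xi_i>2p^2/x^3$.

Each has probability at most $1/x$. For the first this is a union bound. For the second, $(1-p)^{\lfloor x/p\rfloor}\le e^{1-x}\le1/x$. For the third, the sum has mean at most $2p^2/x^4$. Thus, with probability at least $1-3/x$,

$$
W:=\sum_ii^{-2}\xi_i\ge\frac{p^2}{x^2},\qquad\frac1W\sum_{i:\,|\log(ip)|>4\log x}i^{-2}\xi_i\le\frac2x . \tag{12}
$$

**Step (ii).** Let $b_r\ge1$ bound $E_\theta|G|_1$ on $\Theta_r$. Put $\varepsilon_{-1}=\varepsilon_0=1$ and $\varepsilon_r=\varepsilon_{r-1}/(12rb_r)$. Starting from $N_0=0$, put $v_r=2^{-r}e^{-N_{r-1}}$, and choose an integer $N_r>N_{r-1}$ such that all $n>N_r$ satisfy

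$$
v_r(r+1)^{-2D}\ge e^{-\varepsilon_{r-1}n/4},\qquad\varepsilon_{r-1}n\ge r,\qquad R_n\ge1+\frac{4\log(r+1)}{\varepsilon_{r+1}} . \tag{13}
$$

For each level $m\ge1$, put $\tau_m=1/(mN_{m+1})$. By (1), there is a simple function $0\le\tilde G_m\le G$ with

$$
P_\theta\big(|G-\tilde G_m|_\infty>1/N_{m+1}\big)\le\tau_m\quad\text{on }\Theta_m .
$$

Choose an integer $M_m\ge(m+1)\exp(\varepsilon_mN_{m+1}\sup_y|\tilde G_m(y)|_\infty)$. Apply Lemma 2 on $\Theta_m$ with tolerance $\tau_m$. This gives sets $A_{m,l,i}$, for $l\le D$ and $i\le M_m$, with inclusion probabilities $\exp(-\varepsilon_m\tilde G_{m,l}(y))$.

Level $m$ contains the indices $\alpha=(m,i_1,\dots,i_D)$, with

$$
w_\alpha=e^{-\varepsilon_m}\prod_l1_{A_{m,l,i_l}},\qquad t_{\alpha,l}=\frac{\log i_l}{\varepsilon_m},\qquad\text{weight }\ v_m\prod_li_l^{-2}.
$$

It also contains one constant index, with $w_\alpha\equiv e^{-\varepsilon_{m-2}}$, $t_\alpha=0$, and weight $v_m$. The total weight of the level is at most $(1+2^D)v_m$. Normalizing the weights defines $\Lambda$. Below we work with the unnormalized weights.

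**Step (iii).** Let $N_r<n\le N_{r+1}$ and $\theta\in\Theta_r$. Since $r\to\infty$ with $n$, it suffices to obtain bounds that vanish as $r\to\infty$. Call the non-constant indices of levels $r$ and $r+1$ *active*.

Fix $m\in\{r,r+1\}$ and put $\tilde V=\sum_{i\le n}\tilde G_m(Y_i)$. Then $\tilde V\le V_n$, and $|V_n-\tilde V|_\infty\le1$ except with probability $n\tau_m\le1/r$. By Lemma 2, up to a further error of $1/r$ in total variation, the indicators that $A_{m,l,i}$ contains the whole sample are conditionally independent given the $\tilde G_m(Y_i)$. Their success probabilities are $p_l=e^{-\varepsilon_m\tilde V_l}$.

Apply Step (i) with $x=r+1$ to each of these $2D$ lists, and apply Markov's inequality to $|V_n|_1$. Outside an event of probability $O(D/r)$, (12) holds for all the lists and $|V_n|_1\le rb_rn$. We work on the remaining event.

By (12) and (13), the active indices of level $r$ contribute to $Z_n$ at least

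$$
v_r(r+1)^{-2D}\exp\big(-\varepsilon_rn-2\varepsilon_r|V_n|_1\big)\ge e^{-\varepsilon_{r-1}n/2}. \tag{14}
$$

Every inactive index of level at most $r+1$ has $w_\alpha\le e^{-\varepsilon_{r-1}}$. Every level $m\ge r+2$ has $v_m\le2^{-m}e^{-n}$. All inactive indices together therefore contribute at most $(1+2^D)e^{-\varepsilon_{r-1}n}$. By (13) and (14), their $\Lambda_n$-mass is at most $(1+2^D)e^{-r/2}$.

Among the active indices of level $m$, the coordinates $i_l$ are independent under $\Lambda_n$, with weights as in (12). With conditional probability at least $1-2D/(r+1)$, every coordinate satisfies

$$
|t_{\alpha,l}-V_{n,l}|\le\frac{4\log(r+1)}{\varepsilon_m}+1\le R_n .
$$

This proves the first limit in (8).

Each active index satisfies $1-E_\theta w_\alpha\le\varepsilon_m(1+b_r)+\tau_m=O(1/r)$, which proves the second limit. The third follows from (14), because $Z_n$ is bounded above and $\varepsilon_{r-1}\to0$. □

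## Appendix B: Bounded Shifts

*Proof of Lemma 4.* For $J>|h|$, let $\gamma_J(\theta,u,h)$ be the total variation distance between the laws of $S_J+u$ and $S_{J+h}$ under $P_\theta$. We first show that $\gamma_J\to0$ as $J\to\infty$, by a standard coupling argument (cf. Mineka, 1973).

Let $g$ be the density of $S_{J_0}$, and put $v=u/N$. For a large integer $N$, the function $g_0=\min(g,g(\cdot+v))$ has positive integral, and

$$
g\ge\tfrac12g_0+\tfrac12g_0(\cdot-v).
$$

Thus, with positive probability, a block of $J_0$ terms contains an independent fair coin multiplied by $v$. It follows that $S_J$ contains a conditionally independent binomial multiple of $v$, whose number of trials tends to infinity in probability. Shifting this binomial by $N$ changes its law by $o(1)$. This settles the case $h=0$. For general $h$, condition on the $|h|$ extra terms and use bounded convergence.

The function $\theta\mapsto\int_{[-R,R]^d}\gamma_J(\theta,u,h)\,du$ is continuous. It is nonincreasing in $J$, since adding an independent term cannot increase total variation. By Dini's theorem it tends to zero uniformly on each $\Theta_r$.

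Now condition on the first $n-J$ observations. Replacing the law of $S_n+u$ by that of $S_{n+h}$ costs at most $\gamma_J$, so

$$
E_\theta|\varphi_{n+h}(S_n+u)-q_n|\le\gamma_J(\theta,u,h)+E_\theta|q_{n+h}-q_{n-J}|+E_\theta|q_{n-J}-q_n| .
$$

For fixed $J$ and $h$, stability makes the last two terms vanish uniformly on $\Theta_r$. Integrate over $u$, sum over $h$, and let first $n$ and then $J$ tend to infinity. □
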